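\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Wel}{Wel}
\DeclareMathOperator{\ratio}{ratio}
\DeclareMathOperator{\best}{best}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\uu}{\mathbf u}

\begin{document}

\title{A Polynomial Barrier for the Relative Social Welfare of\\ Bayesian Truthful Cardinal Voting Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider single-winner elections without money, with $n$ voters, $m$ candidates and cardinal preferences normalized to the range $[0,1]$. The best truthful ordinal scheme guarantees a $\Theta(m^{-2/3})$ fraction of the social welfare of range voting. We prove that a polynomial loss remains when the scheme may be cardinal, may be tailored to a common prior, and has to be truthful only in Bayes--Nash equilibrium. For all $n\ge m$ there is a finitely supported prior under which every such scheme obtains an $O((\log m/m)^{1/5})$ fraction of the expected optimal welfare. Correlation is the cause: the worst ratio over independent priors and all electorate sizes is $(1+o(1))\ln\ln m/\ln m$. We also show that for $n\ge m$ no finite voting game guarantees more than $O(m^{-1/4})$ in undominated strategies. The optimal exponents remain open.
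\end{abstract}

\section{Introduction}

A cardinal voting scheme asks each of $n$ voters to score $m$ candidates and elects one winner, possibly at random. The social welfare of a candidate is the sum of the voters' true scores for it. Range voting elects the candidate with the largest reported total, so it is optimal when the voters are honest, but it gives them reasons to lie. Such conflicts go back to Gibbard \cite{Gib73} and Satterthwaite \cite{Sat75}. The quantitative question is how much of the welfare of range voting can be kept when voters act strategically. We use the normalization of \cite{FM14,Lee19}.

\begin{assumption}[Preference Assumption]\label{ass}
Every voter maximizes the expectation of a preference function whose minimum over the candidates is $0$ and whose maximum is $1$.
\end{assumption}

The question has mainly been studied for truthful schemes, in which honesty is a dominant strategy. Filos-Ratsikas and Miltersen \cite{FM14} used Gibbard's characterization \cite{Gib77} to show that truthful ordinal schemes have welfare ratio $O(m^{-2/3})$. They obtained the same bound for mixtures of truthful schemes that read a single ballot. Lee \cite{Lee19} gave a truthful ordinal scheme with ratio $\Omega(m^{-2/3})$, so the exponent is tight in these two classes. For unrestricted truthful cardinal schemes, the strongest published bound that we know is $O(\log\log m/\log m)$ \cite{Fil15}. A polynomial bound is known when preferences are normalized by their sum \cite{BG18}, which is a different problem.

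Dominant strategies are a strong requirement, and one may hope that they are responsible for the loss. The standard weaker requirement is Bayesian truthfulness. Preferences are drawn from a prior known to everyone, including the designer, and honesty only has to be a best response to honesty. This permits better use of cardinal information \cite{Kim17}. When preferences are correlated, reports can also be checked against each other. In other settings such checks remove incentive problems almost completely, given transfers \cite{CM88} or given that no agent has much exclusive information \cite{MP02}. If every voter has two exact copies, then even the outcome of range voting can be obtained in this way, by following the majority of each triple.

In this paper we show that the loss is polynomial all the same. For every $n\ge m$ we construct a common prior under which every Bayesian truthful scheme has ratio
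\[
O\bigl((\log m/m)^{1/5}\bigr).
\]
By the revelation principle, this bounds every Bayes--Nash equilibrium of every finite voting game under that prior, whatever the ballots and however many rounds are used. Together with Lee's scheme, it shows that the worst-case Bayesian ratio is $m^{-\Theta(1)}$. The statement and proof are in Section~\ref{main}.

In Section~\ref{dis} we vary the assumptions on beliefs. For independent voters the worst-case ratio is $(1+o(1))\ln\ln m/\ln m$, so correlation makes the worst-case loss exponentially larger. For finite games that must perform well whenever voters avoid dominated ballots, the bound improves to $O(m^{-1/4})$.

The proof bounds welfare by adding up local incentive constraints. This is the method of virtual values \cite{Mye81,CDW16}, and our divergence form of it is close to that of Brooks and Du \cite{BD24}. The principle that a fixed budget cannot provide incentives to a large population is familiar from public good problems \cite{MP90}. To add voters we use nearly identical signals, in the spirit of global games \cite{CvD93} and continuous implementation \cite{OT12}. The new ingredient is the prior, which makes both cross-checking and rewards ineffective.

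\section{Preliminaries and Notation}

\subsection{Voting Systems}

The voters are $N=\{1,\dots,n\}$ and the candidates are $M=\{1,\dots,m\}$. Let $V$ be the set of functions $u:M\to[0,1]$ that satisfy Assumption~\ref{ass}. For a lottery $q\in\Delta(M)$ we write $u(q)=\sum_x q_xu(x)$. A voting scheme is a map $J:V^n\to\Delta(M)$, and $J_x(\uu)$ is the probability that $x$ wins at the profile $\uu=(u_1,\dots,u_n)$.

A \emph{prior} is a finitely supported distribution $\pi$ on $V^n$. Each voter knows $\pi$ and her own preference. The prior is \emph{independent} if $u_1,\dots,u_n$ are independent under it.

\subsection{Classification of Voting Schemes}

A scheme $J$ is \emph{truthful} if $u_i(J(\uu))\ge u_i(J(u_i',\uu_{-i}))$ for all $i$, $\uu$ and $u_i'$. It is \emph{Bayesian truthful} for $\pi$ if
\[
\E\bigl[u_i(J(\uu))\mid u_i\bigr]\ \ge\ \E\bigl[u_i(J(u_i',\uu_{-i}))\mid u_i\bigr]
\]
for every voter $i$, every $u_i$ of positive probability and every $u_i'\in V$. A truthful scheme is Bayesian truthful for every prior.

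A \emph{finite voting game} consists of finite ballot sets $B_1,\dots,B_n$ and a map $F:B_1\times\dots\times B_n\to\Delta(M)$. A ballot may be a complete plan for a procedure with several rounds.

\subsection{Social Welfare}

Let $\Wel(q,\uu)=\sum_i u_i(q)$, and let $RV(\uu)$ be a candidate of maximum welfare. For a prior $\pi$ define
\[
\ratio(J,\pi)=\frac{\E[\Wel(J(\uu),\uu)]}{\E[\Wel(RV(\uu),\uu)]},
\qquad
\best(\pi)=\sup_J\ \ratio(J,\pi),
\]
where the supremum is over schemes that are Bayesian truthful for $\pi$. We use the following result only for the lower bound in Corollary~\ref{cor}.

\begin{theorem}[\cite{Lee19}]\label{lee}
For $n\ge m$ there is a truthful scheme whose welfare at every profile is an $\Omega(m^{-2/3})$ fraction of the welfare of $RV$.
\end{theorem}

\subsection{Signal Models}

It is convenient to design the prior with real signals and discretize afterwards. Call a function on $\R$ \emph{regular} if it is twice continuously differentiable, and it and its first two derivatives are bounded. A \emph{signal model} $S$ for $n$ voters consists of:
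\begin{enumerate}
\item a probability density $p\in W^{1,1}(\R^n)$, that is, one with integrable weak first derivatives;
\item for each voter $i$, an injective map $t\mapsto u_i^t$ from $\R$ to $V$ with regular coordinates;
\item for each voter $i$, a regular function $\lambda_i:\R\to[0,\infty)$.
\end{enumerate}
The signals $s=(s_1,\dots,s_n)$ have density $p$, and voter $i$ has preference $u_i^{s_i}$. The function $\lambda_i$ is the weight that we will put on her incentive constraints.

For each candidate $x$ define a function $W_x$, a vector field $X_x$ and a function $\psi_x$ on $\R^n$ by
\[
W_x(s)=\sum_i u_i^{s_i}(x),\qquad
X_{x,i}(s)=\lambda_i(s_i)\,u_i^{s_i}(x),\qquad
\psi_x=p\,W_x+\dv(p\,X_x).
\]
Finally, put
\[
\val(S)=\int\max_x\psi_x(s)\,ds,\qquad
\opt(S)=\int p(s)\max_xW_x(s)\,ds .
\]

We will also use one elementary inequality. If $\mu>0$ and $\E Y\le\mu$, then
\begin{equation}\label{var}
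\E(Y-2\mu)_+\le \frac{\Var Y}{4\mu},
\end{equation}
because $Y-2\mu\le (Y-\E Y)-\mu\le (Y-\E Y)^2/(4\mu)$.

\section{A Bad Common Prior}\label{main}

We first show that $\val(S)/\opt(S)$ bounds the best Bayesian ratio for some prior. We then show that voters can be added to a signal model at little cost, and finally we construct a model in which this quotient is small.

\begin{lemma}\label{lemGrid}
For every signal model $S$ and every $\delta>0$ there is a prior $\pi$, with the same voters and candidates, such that $\best(\pi)\le \val(S)/\opt(S)+\delta$.
\end{lemma}

\begin{proof}
By cutting off, mollifying and renormalizing, we can approximate $p$ in $W^{1,1}$ by smooth compactly supported probability densities. Since $W_x$, $X_x$ and $\dv X_x$ are bounded, the corresponding functions $\psi_x$ converge in $L^1$. So $\val$ and $\opt$ converge, and we may assume that $p$ is smooth and compactly supported.

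For small $\eta>0$ let $C_\eta=\sum_{s\in\eta\mathbb Z^n}p(s)$, so that $\eta^nC_\eta\to1$. Draw $s\in\eta\mathbb Z^n$ with probability $p(s)/C_\eta$, and let $\pi$ be the law of $(u_1^{s_1},\dots,u_n^{s_n})$. By injectivity, conditioning on a voter's preference is the same as conditioning on her signal.

Let $J$ be Bayesian truthful for $\pi$, and regard it as a function of the signals. Voter $i$ with signal $s_i$ does not gain by reporting $s_i+\eta$. Multiply this constraint by $\lambda_i(s_i)/\eta$ and by the probability of $s_i$, and sum over $s_i$ and $i$. With $e_i$ the $i$th unit vector, we get
\begin{align*}
0&\le\frac1{C_\eta}\sum_{s}\sum_{i}\sum_x (pX_{x,i})(s)\,\frac{J_x(s)-J_x(s+\eta e_i)}{\eta}\\
&=\frac1{C_\eta}\sum_s\sum_xJ_x(s)\sum_i\frac{(pX_{x,i})(s)-(pX_{x,i})(s-\eta e_i)}{\eta}.
\end{align*}
Add this to the expected welfare of $J$. Since $J(s)$ is a lottery,
\[
\E[\Wel(J(\uu),\uu)]\le\frac1{C_\eta}\sum_s\max_x\Bigl[p(s)W_x(s)+\sum_i\frac{(pX_{x,i})(s)-(pX_{x,i})(s-\eta e_i)}{\eta}\Bigr].
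\]
The right side does not depend on $J$. As $\eta\to0$, the bracket converges uniformly to $\psi_x$ and vanishes outside a fixed compact set. Hence the right side tends to $\val(S)$. In the same way the expected welfare of $RV$ tends to $\opt(S)$.
\end{proof}

For truthful schemes one can enlarge an electorate by copying voters. That fails here, because exact copies can be checked against each other. We use copies whose signals differ by a tiny amount of very uncertain order of magnitude.

\begin{lemma}\label{lemCopy}
Let $S$ be a signal model with $n_0$ voters, let $n\ge n_0$ and let $\delta>0$. There is a signal model $\tilde S$ with $n$ voters and the same candidates such that
\[
\frac{\val(\tilde S)}{\opt(\tilde S)}\le\frac{2\val(S)}{\opt(S)}+\delta .
\]
\end{lemma}

\begin{proof}
Let $r=\lfloor n/n_0\rfloor$. Divide the $n$ voters into $n_0$ teams of size $r$ or $r+1$. Team $j$ has one leader, and its other members are copies. Every member of team $j$ uses the preference map $u_j$ and the weight $2r\lambda_j$.

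Fix a smooth probability density $\gamma$ supported in $[-2,-1]$. For a large number $H$ define the probability density
\[
h(y)=\frac1{Hy}\,\gamma\Bigl(\frac{\ln y}{H}\Bigr)\qquad(y>0).
\]
It is supported in $[e^{-2H},e^{-H}]$ and satisfies
\begin{equation}\label{scale}
\int\bigl|(yh(y))'\bigr|\,dy=\frac{\|\gamma'\|_1}{H},\qquad \int yh(y)\,dy\le e^{-H}.
\end{equation}
The leaders' signals $s$ have density $p$. A copy $l$ in team $j$ has signal $s_j+y_l$, where the $y_l$ have density $h$ and are independent of each other and of $s$. This defines $\tilde S$.

The signals are a linear function of $(s,y)$ with determinant one, so we may compute in the coordinates $(s,y)$. There the density is $\tilde p=p(s)\prod_lh(y_l)$. Fix a candidate $x$ and put $\xi_j(t)=\lambda_j(t)u_j^t(x)$. The field $\tilde X_x$ has component $2r\xi_j(s_j)$ along $s_j$. For a copy $l$ in team $j$, its component along $y_l$ is
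\[
2r\bigl(\xi_j(s_j+y_l)-\xi_j(s_j)\bigr)=2r\,y_l\,\beta_l,
\qquad \beta_l=\int_0^1\xi_j'(s_j+\theta y_l)\,d\theta .
\]
Therefore
\[
\dv(\tilde p\tilde X_x)=2r\,\dv(pX_x)\prod_lh(y_l)
+2r\,p(s)\sum_l\frac{\partial}{\partial y_l}\bigl(y_lh(y_l)\beta_l\bigr)\prod_{l'\ne l}h(y_{l'}).
\]
By regularity, $\beta_l$ and $\partial\beta_l/\partial y_l$ are bounded independently of $H$. By \eqref{scale}, the second term tends to $0$ in $L^1$ as $H\to\infty$. Moreover,
\[
rW_x(s)-o(1)\le\tilde W_x\le2rW_x(s)+o(1)
\]
uniformly on the support of $\tilde p$. Thus $\val(\tilde S)\le2r\val(S)+o(1)$ and $\opt(\tilde S)\ge r\opt(S)-o(1)$.
\end{proof}

We now describe the main construction informally. There are $L$ groups of voters, each with its own public candidate and its own hidden state. A voter's signal lags behind the state of her group. A public candidate has high welfare only when the state is near the top of its range.

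If all members of a group raise their signals slightly, the result looks exactly like a slightly higher state. A scheme that favors high states therefore needs to reward voters for not exaggerating. The only other thing that a voter values is her private favorite. But most voters have very low signals and know almost nothing, and they too can make any report that is rewarded. So the rewards must be spread over too many favorites to be effective.

\begin{lemma}\label{lemModel}
Let $L\ge8$ be an integer, let $n_0=L^5\lceil\ln L\rceil$ and let $m\ge n_0+L$. There is a signal model $S$ with $n_0$ voters and $m$ candidates such that $\val(S)=O(1)$ and $\opt(S)=\Omega(L)$, with absolute implied constants.
\end{lemma}

\begin{proof}
Put
\[
d=\lceil\ln L\rceil,\qquad T=Ld,\qquad G=L^3T,\qquad D=LG,\qquad \ell(t)=1+L^2e^{t/T}.
\]
Divide the $n_0=LG$ voters into $L$ groups of size $G$. Choose distinct candidates $x_1,\dots,x_L$, one for each group, and $z_1,\dots,z_{n_0}$, one for each voter.

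\medskip\noindent\emph{Step 1: the states.}
The groups have independent states $\tau_1,\dots,\tau_L$ with density
\[
P(\tau)=\frac{\tau^d}{Z}\,\min\Bigl\{1,\frac{T+4-\tau}{4}\Bigr\}\qquad(0\le\tau\le T+4),
\]
where $Z$ is the normalizing constant. The function $P$ is Lipschitz and vanishes at both endpoints. Almost everywhere on its support,
\begin{equation}\label{score}
\frac{P'(\tau)}{P(\tau)}\le\frac d\tau-\frac14\,\mathbf 1[\tau>T].
\end{equation}
Since $(1+4/T)^{d+1}\le e^{8/L}\le e$, we have $T^{d+1}/(d+1)\le Z\le e\,T^{d+1}/(d+1)$. Hence
\begin{equation}\label{tails}
\Pr[\tau_g>T]\le\frac{2(T+4)^d}{Z}\le\frac{4e}{L},\qquad
\Pr[\tau_g\ge T+3]\ge\frac{T^d}{8Z}\ge\frac1{8eL}.
\end{equation}
Also $\E(T/\tau_g)^d\le T^d(T+4)/Z\le2(d+1)\le4^d$. By Jensen's inequality and $L\le e^d$,
\begin{equation}\label{left}
\E\max_g\frac{T}{\tau_g}\le(L\,4^d)^{1/d}\le4e .
\end{equation}

\medskip\noindent\emph{Step 2: the signals.}
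Voter $i$ in group $g$ has signal $s_i=\tau_g+\theta_i+y_i$. All these summands are independent, $\theta_i$ is uniform on $[0,1]$, and $y_i$ has density
\[
f_0(y)=\frac cD\,e^{y/D}\,\ell(y)\,\mathbf 1[y<0].
\]
Here $1/c=1+L^2T/(T+D)$, so $1/2\le c\le1$. It follows that
\begin{equation}\label{dens}
f_0(y)\le\frac{2L}{G}\ \text{ for all }y,\qquad
f_0(y)\ge\frac{L}{15G}\ \text{ for }-1\le y<0 .
\end{equation}
Note that $s_i<\tau_g+1\le T+5$.

The density of $\theta_i+y_i$ is $f(y)=\int_0^1f_0(y-\theta)\,d\theta$. It is at most $2L/G$ and is Lipschitz, with integrable derivative $f_0(y)-f_0(y-1)$. The joint density of states and signals is
\[
Q(\tau,s)=\prod_g\Bigl(P(\tau_g)\prod_{i\in g}f(s_i-\tau_g)\Bigr),
\]
and the density $p(s)=\int Q(\tau,s)\,d\tau$ of the signals lies in $W^{1,1}$.

\medskip\noindent\emph{Step 3: the preferences and weights.}
We have $\ell(T+6)\le1+e^2L^2\le9L^2\le G$. Choose a smooth nondecreasing function $b$ that equals $1$ on $(-\infty,T+1]$ and equals $G/\ell(T+6)$ on $[T+2,\infty)$. Put
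\[
a(t)=\frac{\ell(t)\,b(t)}{G}\qquad(t\le T+5),
\]
and extend $a$ to a regular, strictly increasing function from $\R$ to $[1/G,1]$. On $[T+2,T+5]$ we have $a(t)\ge e^{-4/T}\ge1/2$.

For voter $i$ in group $g$ define
\[
u_i^t(z_i)=1,\qquad u_i^t(x_g)=a(t),\qquad\lambda_i(t)=\frac{64L}{a(t)},
\]
and let $u_i^t$ vanish on all other candidates. This completes the signal model.

\medskip\noindent\emph{Step 4: the optimal welfare.}
By \eqref{tails}, with probability at least $1-e^{-1/(8e)}$ some group $g$ has $\tau_g\ge T+3$. Condition on such states. Each member of that group with $y_i\ge-1$ has $s_i\ge T+2$, and so values $x_g$ at $1/2$ or more. By \eqref{dens}, the conditional expectation of $W_{x_g}$ is at least $L/30$. Thus $\opt(S)=\Omega(L)$.

\medskip\noindent\emph{Step 5: the private candidates.}
Let $0\le\sigma\le T+5$. For $t<\sigma$,
\[
e^{-t/D}\,\frac{f_0(t-\sigma)}{a(t)}
=\frac{cG}{D}\,e^{-\sigma/D}\cdot\frac{\ell(t-\sigma)}{\ell(t)}\cdot\frac1{b(t)},
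\]
and for $t\ge\sigma$ the left side is zero. The quotient
\[
\frac{\ell(t-\sigma)}{\ell(t)}=e^{-\sigma/T}+\frac{1-e^{-\sigma/T}}{\ell(t)}
\]
is nonincreasing in $t$ because $\sigma\ge0$, and $1/b$ is nonincreasing too. So $e^{-t/D}f_0(t-\sigma)/a(t)$ is nonincreasing on $\R$.

With the other signals fixed, $p$ is a nonnegative mixture of the functions $f_0(s_i-\sigma)$, where $\sigma=\tau_g+\theta_i\in[0,T+5]$. Hence $e^{-s_i/D}p(s)/a(s_i)$ is nonincreasing in $s_i$. Almost everywhere, therefore,
\[
\frac{\partial}{\partial s_i}\,\frac{p(s)}{a(s_i)}\le\frac{p(s)}{D\,a(s_i)}\le\frac{G}{D}\,p(s)=\frac{p(s)}{L}.
\]
Only voter $i$ values $z_i$, so
\begin{equation}\label{priv}
\psi_{z_i}=p+64L\,\frac{\partial}{\partial s_i}\,\frac{p}{a(s_i)}\le65\,p .
\end{equation}
A candidate that nobody values has $\psi_x=0$.

\medskip\noindent\emph{Step 6: the public candidates.}
The field $X_{x_g}$ has the constant component $64L$ for each member of group $g$, and $0$ for everyone else. Moreover,
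\[
\sum_{i\in g}\frac{\partial}{\partial s_i}\prod_{j\in g}f(s_j-\tau_g)
=-\frac{\partial}{\partial\tau_g}\prod_{j\in g}f(s_j-\tau_g).
\]
Integration by parts in $\tau_g$ has no boundary terms and gives
\begin{equation}\label{pub}
\psi_{x_g}(s)=\int\Bigl(W_{x_g}(s)+64L\,\frac{P'(\tau_g)}{P(\tau_g)}\Bigr)Q(\tau,s)\,d\tau .
\end{equation}
Define
\[
A_g=\frac1G\sum_{i\in g}\ell(s_i),\qquad Y_g=\#\{i\in g: s_i>T+1\}.
\]
Then $W_{x_g}\le A_g+Y_g$, and $Y_g=0$ whenever $\tau_g\le T$. By \eqref{score} and $T=Ld$, the bracket in \eqref{pub} is at most
\[
A_g+(Y_g-16L)_++\frac{64T}{\tau_g}.
\]
Together with \eqref{priv}, this yields
\begin{equation}\label{total}
\val(S)\le65+\E\max_gA_g+\sum_g\E(Y_g-16L)_++64\,\E\max_g\frac T{\tau_g}.
\end{equation}

\medskip\noindent\emph{Step 7: the remaining expectations.}
Condition on the states, so that the signals are independent. By \eqref{dens}, $\E e^{y_i/T}\le2LT/G=2/L^2$. Since $\tau_g+\theta_i\le2T$,
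\[
\E[A_g\mid\tau]\le1+L^2e^2\cdot\frac2{L^2}\le16 .
\]
Each summand of $A_g$ lies between $0$ and $9L^2/G=9/(LT)$. So the conditional variance of $A_g$ is at most $144/(LT)$. By \eqref{var}, $\E(A_g-32)_+\le1/L$, and hence $\E\max_gA_g\le33$.

A signal counted by $Y_g$ lies in the interval $(T+1,T+5)$, so each voter is counted with conditional probability at most $8L/G$. The conditional mean and variance of $Y_g$ are thus at most $8L$. By \eqref{var}, $\E[(Y_g-16L)_+\mid\tau]\le1/4$, and this quantity is zero unless $\tau_g>T$. By \eqref{tails}, the sum in \eqref{total} is at most $e$.

Finally, \eqref{left} bounds the last term of \eqref{total}. We obtain $\val(S)\le65+33+e+256e<800$.
\end{proof}

\begin{theorem}\label{thmMain}
There is an absolute constant $C$ such that for all $m,n\ge2$, with $k=\min\{m,n\}$, some finitely supported prior $\pi$ on $V^n$ satisfies
\[
\best(\pi)\le C\Bigl(\frac{\ln k}{k}\Bigr)^{1/5}.
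\]
Under this prior, the same bound holds for the welfare ratio of every Bayes--Nash equilibrium, pure or mixed, of every finite voting game.
\end{theorem}

\begin{proof}
Every ratio is at most $1$, so we may assume that $k$ is large. Let $L$ be the largest integer with $2L^5\lceil\ln L\rceil\le k$. Then $L=\Theta((k/\ln k)^{1/5})$. Lemma~\ref{lemModel} gives a signal model with $m$ candidates and at most $n$ voters in which $\val/\opt=O(1/L)$. Lemma~\ref{lemCopy} raises the number of voters to $n$, and Lemma~\ref{lemGrid} gives a prior with $\best(\pi)=O(1/L)$. In both lemmas we take $\delta=1/L$.

Given an equilibrium of a finite game, let $J$ play on behalf of each voter the equilibrium strategy of her reported preference. For a report of probability zero, it plays any fixed ballot. Then $J$ is Bayesian truthful and has the same expected welfare as the equilibrium.
\end{proof}

\begin{corollary}\label{cor}
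For $n\ge m$, the infimum of $\best(\pi)$ over priors on $V^n$ is $\Omega(m^{-2/3})$ and $O((\log m/m)^{1/5})$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{lee} and \ref{thmMain}.
\end{proof}

\section{Discussion of the Assumptions on Beliefs}\label{dis}

Theorem~\ref{thmMain} concerns a correlated common prior. We now show that correlation is necessary for a polynomial loss, and that the bound can be improved if nothing is assumed about beliefs.

\subsection{Independent Priors}

The next theorem determines the worst case for independent voters, including the leading constant. Its upper bound has the same order as the bound for truthful schemes in \cite{Fil15}.

\begin{theorem}\label{thmInd}
As $m\to\infty$, the infimum of $\best(\pi)$ over all $n$ and all independent priors on $V^n$ is
\[
(1+o(1))\,\frac{\ln\ln m}{\ln m}.
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.}
Let $\mu=\max_x\E[\Wel(x,\uu)]$. Electing a fixed maximizer has expected welfare $\mu$. Electing a favorite of voter $1$ has welfare at least $1$. Both schemes are truthful, so we can achieve $\max\{1,\mu\}$.

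For $t>0$ and $v\in[0,1]$ we have $e^{tv}\le1+e^tv$. By independence, $\E[e^{t\Wel(x,\uu)}]\le\exp(\mu e^t)$ for every $x$. Jensen's inequality gives
\[
\E[\Wel(RV(\uu),\uu)]\le\frac{\ln m+\mu e^t}{t}\le\max\{1,\mu\}\cdot\frac{\ln m+e^t}{t}.
\]
With $e^t=\ln m/\ln\ln m$, the last fraction is $(1+o(1))\ln m/\ln\ln m$.

\emph{Upper bound.}
For a large integer $K$ put
\[
\omega=\lceil\ln K\rceil,\qquad\varepsilon=\frac1{K\omega},\qquad\alpha=\frac1{K\omega^2},\qquad n=2K^2\omega^2 .
\]
There is a private candidate $z_i$ for each voter and a candidate for each $K$-element set of voters. This uses at most $n+(en/K)^K=\exp((1+o(1))K\ln K)$ candidates, so we can take $K=(1-o(1))\ln m/\ln\ln m$.

Each voter is independently high with probability $\alpha$, and low otherwise. Voter $i$ values $z_i$ at $1$. She values every set that contains her at $1$ if she is high and at $\varepsilon$ if she is low. All her other values are $0$. The expected number of high voters is $2K$, so by Chebyshev's inequality the expected optimal welfare is $(1-o(1))K$.

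Fix a Bayesian truthful scheme. Let $q_i^H$ and $q_i^L$ be the probabilities that a set containing $i$ wins when she reports high and low. Let $c_i$ be the probability that $z_i$ wins when she reports low. By independence these numbers do not depend on her true preference. A low voter does not gain by reporting high, so $q_i^H\le q_i^L+c_i/\varepsilon$. Also $(1-\alpha)\sum_iq_i^L\le K$ and $(1-\alpha)\sum_ic_i\le1$. The expected welfare is therefore at most
\[
1+\varepsilon K+\alpha\sum_iq_i^H
\le1+\frac1\omega+\frac{\alpha(K+1/\varepsilon)}{1-\alpha}=1+o(1).\qedhere
\]
\end{proof}

\subsection{No Prior}

Without a prior, a designer can still assume that voters avoid dominated ballots \cite{Jac92}. Voting games without dominant strategies are known to have advantages when beliefs are unrestricted \cite{BS14}. In a finite game, call a ballot \emph{dominated} for a preference $u$ if some mixed ballot is at least as good for $u$ against all ballots of the other voters, and strictly better against some.

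\begin{theorem}\label{thmUnd}
Let $k=\min\{m,n\}$. For every finite voting game $F$ there are a profile $\uu\in V^n$ and ballots $b_1,\dots,b_n$, with $b_i$ undominated for $u_i$, such that
\[
\frac{\Wel(F(b_1,\dots,b_n),\uu)}{\Wel(RV(\uu),\uu)}=O(k^{-1/4}).
\]
\end{theorem}

\begin{proof}
For every mixed ballot $\sigma$ and every preference $u$, some mixture of ballots undominated for $u$ is at least as good as $\sigma$ against all ballots of the others. We call it a \emph{$u$-improvement} of $\sigma$. To find one, consider the compact set of mixed ballots that are always at least as good as $\sigma$. Choose one that maximizes the sum of the utilities over all ballots of the others. If it used a dominated ballot, replacing that ballot would increase the sum.

We may assume that $k$ is large. Let $K$ be the largest multiple of $8$ with $K^4\le k$, and put $L=K/8$ and $\alpha=K^{-2}$. Divide the voters into $LK^3$ teams of size $r$ or $r+1$, where $r\ge1$, and divide the teams into $L$ groups of $K^3$ teams. Choose distinct candidates $x_g$ for the groups and $z_j$ for the teams.

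A team $j$ in group $g$ has a type $v\in\{1,1/K,0\}$. All its members value $z_j$ at $1$, $x_g$ at $v$, and everything else at $0$. We assign mixed ballots to each member as follows. For type $1$ she uses any undominated ballot. For type $1/K$ she uses an improvement of her type $1$ ballot. For type $0$ she uses an improvement of her type $1/K$ ballot.

Fix the types of the other teams, and write $F_x(v)$ for the probability that $x$ wins when team $j$ has type $v$. Changing the ballots of its members one at a time gives
\[
\frac{F_{x_g}(1)}K+F_{z_j}(1)\le\frac{F_{x_g}(1/K)}K+F_{z_j}(1/K),
\qquad F_{z_j}(1/K)\le F_{z_j}(0).
\]
Hence
\begin{equation}\label{step}
F_{x_g}(1)-F_{x_g}(1/K)\le K\,F_{z_j}(0).
\end{equation}

First let every team independently have type $1/K$ with probability $\alpha$, and type $0$ otherwise. Choose $g$ such that $x_g$ wins with probability at most $1/L$. For $t\in[0,1]$, let the teams of group $g$ instead have the types $1$, $1/K$ and $0$ with probabilities $t\alpha$, $(1-t)\alpha$ and $1-\alpha$. Let $\varphi(t)$ be the probability that $x_g$ wins. By \eqref{step},
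\[
\varphi'(t)\le\alpha K\sum_{j\in g}\Pr[z_j\text{ wins}\mid j\text{ has type }0]
\le\frac{\alpha K}{1-\alpha}\le\frac2K .
\]
So $\varphi(1)\le10/K$.

Take $t=1$. In each group the number of teams of nonzero type has mean $K$ and variance at most $K$. With probability at least $1-4L/K=1/2$, all these numbers lie in $[K/2,3K/2]$. Some realization of types and ballots in this event therefore elects $x_g$ with probability at most $20/K$. There $x_g$ has welfare at least $rK/2$, and every other candidate has welfare at most $3r$. The ratio is at most $20/K+6/K=O(k^{-1/4})$.
\end{proof}

\section{Conclusion}

Strategic voting with unit-range preferences loses a polynomial factor of social welfare in the worst case. The loss persists with cardinal ballots, a known common prior, the most favorable equilibrium and an arbitrarily large electorate. For independent voters it shrinks to a factor of $(1+o(1))\ln m/\ln\ln m$.

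We have not determined the optimal exponent for common priors, which lies between $1/5$ and $2/3$ by Corollary~\ref{cor}. Nor do we know whether the exponent $1/4$ in Theorem~\ref{thmUnd} is optimal. The prior of Theorem~\ref{thmMain} depends on $n$ and is supported on a very fine grid, and the proof uses exact incentive constraints. It would be interesting to know how much of the barrier survives for coarser priors.

\end{document}
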